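# Two-Time-Scale Natural Actor-Critic with Polynomial Schedules Has Sample Complexity $\tilde\Theta(1/\delta^3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-time-scale natural actor-critic algorithm with $\epsilon$-greedy exploration learns from one trajectory and updates after every sample. Khodadadian, Doan, Romberg and Maguluri proved that, with polynomially decaying step sizes and exploration, it finds a $\delta$-optimal policy of an ergodic tabular Markov decision process from $\tilde{\mathcal O}(1/\delta^6)$ samples. We determine how far this guarantee can be improved.

Every fixed schedule in their family has worst-case error $\Omega(T^{-1/3})$ after $T$ samples. This holds already with two states, two actions and transition probabilities in $[1/4,3/4]$. Conversely, one schedule in the family has error $\tilde{\mathcal O}(T^{-1/3})$ on all ergodic problems. The best sample complexity in the family is therefore $\tilde\Theta(1/\delta^3)$, which is polynomially worse than the statistical limit $1/\delta^2$.

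## 1. Introduction

In reinforcement learning, a policy for an unknown Markov decision process (MDP) must be improved using data that the policy itself generates. Actor-critic (AC) methods [13] do this with two coupled recursions. A critic tracks the $Q$-function by temporal differences, and an actor moves the policy toward the actions that the critic favors. In natural AC, the actor follows the natural policy gradient [10].

Khodadadian, Doan, Romberg and Maguluri [12] analyzed the fully online tabular version of natural AC, assuming only ergodicity. Their critic step size, actor step size and exploration rate decay as $t^{-\nu}$, $t^{-\sigma}$ and $t^{-\xi}$, with $0\le\xi<\nu<\sigma<1$. Optimizing their bound over the exponents gives the rate $T^{-1/6}$. Other AC methods have since reached the statistically optimal rate $T^{-1/2}$, so one may ask whether a sharper analysis would do the same here.

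Two obstructions are easy to see. Forced exploration costs $T^{-\xi}$, and the slow actor costs $T^{\sigma-1}$. Both allow rates arbitrarily close to $T^{-1/2}$. We find a third obstruction, of order $T^{-(1-\xi)/2}$, which rules such rates out.

**Main contributions:**

- We prove that every schedule in the family of [12] has worst-case error $\Omega(T^{-1/3})$. This holds for every discount factor, all fixed leading constants, and every initial critic table with entries in $[0,1/(1-\gamma)]$, including the optimistic one.
- For $\xi+\nu<1$, the lower bound holds with constant probability for all iterates simultaneously, so returning a different iterate does not help. For $\xi+\nu>1$, the error does not tend to zero.
- We prove that $(\xi,\nu,\sigma)=(1/3,1/2,2/3)$ has error $\tilde{\mathcal O}(T^{-1/3})$. This lowers the sample complexity from $\tilde{\mathcal O}(1/\delta^6)$ to $\tilde{\mathcal O}(1/\delta^3)$ for the same algorithm under the same assumption.
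- We obtain the exact convergence exponent of every fixed schedule for which [12] proves convergence.

### 1.1 Related works

**Upper bounds for actor-critic:** To our knowledge, $\tilde{\mathcal O}(1/\delta^6)$ is the best published guarantee for this algorithm; see the comparison in [9]. Complexity $\tilde{\mathcal O}(1/\delta^2)$ is known with an inner evaluation loop [17], with a fixed behavior policy [9], and with momentum under an exploration assumption [14]. A single-loop natural AC with compatible features and a multi-step critic attains $\mathcal O(1/\delta^3)$, up to an approximation error [22].

**Lower bounds:** Information-theoretic bounds give $\Omega(1/\delta^2)$ [2, 3], and [3] also bounds the number of iterations of exact natural policy gradient. Without forced exploration, importance-weighted natural policy gradient can commit to a wrong action [6, 18], and Boltzmann exploration with monotone schedules is suboptimal [5].

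The closest result is the $\Omega(T^{2/3})$ regret bound of Mortazavi, Lin and Mehta [19] for the bandit algorithm WSU-UX. The known upper bound for WSU-UX has the same three terms as our Theorem 3.2. However, that algorithm uses importance weights, and its hard instance changes the losses during the run. Our hard instances are stationary. The classical $T^{2/3}$ bound for non-adaptive exploration [21] does not apply here, because the softmax actor also explores adaptively.

**Techniques:** Making the best action look inferior and then changing measure goes back to Lai and Robbins [16]; see also [7, 8]. We use a time-varying alternative environment, together with a perturbed Lyapunov function in the spirit of [15]. Markovian noise is handled through the Poisson equation [4]. The upper bound uses the mirror descent argument of [1, 12] and couples actor and critic drifts as in [9, 20].

## 2. Natural Actor-Critic with $\epsilon$-Greedy Exploration

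Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ be a finite MDP with rewards $\mathcal R(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Put $Q_{\max}=1/(1-\gamma)$. A policy $\pi$ has state transition matrix $P^\pi$, stationary distribution $\mu^\pi$, value function $V^\pi(s)$ and $Q$-function $Q^\pi(s,a)$. Its error $V^*-V^\pi$ is averaged over an arbitrary fixed initial distribution. We write $z=(s,a)$ and $Z_t=(S_t,A_t)$.

### 2.1 The two-time-scale algorithm

**Algorithm 1** ([12]). Start from a table $Q_0$ with entries in $[0,Q_{\max}]$, uniform policies $\pi_0=\hat\pi_0$, a state $S_0$, and $A_0\sim\pi_0(\cdot|S_0)$. For $t=0,\dots,T$:

1. Draw $S_{t+1}\sim\mathcal P(\cdot|Z_t)$ and $A_{t+1}\sim\hat\pi_t(\cdot|S_{t+1})$.
2. Set $Q_{t+1}(Z_t)=Q_t(Z_t)+\alpha_t[\mathcal R(Z_t)+\gamma Q_t(Z_{t+1})-Q_t(Z_t)]$, and keep the other entries.
3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_tQ_{t+1}(s,a))$ in every state.
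4. Set $\hat\pi_{t+1}=\epsilon_t/|\mathcal A|+(1-\epsilon_t)\pi_{t+1}$.

Return $\hat\pi_{\hat T}$, where $\hat T\in\{0,\dots,T\}$ is drawn independently with $\mathbb P(\hat T=t)\propto\beta_t$.

A *schedule* is a choice
$$\alpha_t=\frac{\alpha}{(t+1)^\nu},\qquad\beta_t=\frac{\beta}{(t+1)^\sigma},\qquad\epsilon_t=\frac{\epsilon}{(t+1)^\xi},$$
with $0\le\xi<\nu<\sigma<1$, $\alpha,\epsilon\in(0,1]$ and $\beta>0$. These six numbers do not depend on $T$.

## 3. Main Result: Matching Lower and Upper Bounds

Fix $\gamma$ and constants $N\ge2$, $m\ge1$, $\rho\in[1/2,1)$ and $\mu\in(0,1/4]$.

**Assumption 3.1.** The MDP has at most $N$ states and $N$ actions. For all $\pi$, $s$ and $k$,
$$\mu^\pi(s)\ge\mu,\qquad d_{TV}\big((P^\pi)^k(s,\cdot),\mu^\pi\big)\le m\rho^k.$$

Every MDP that is ergodic under all deterministic policies satisfies this for some constants [12, Section 5]. The bound of [12] depends on the MDP only through these constants and $\gamma$. It is thus a bound on
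$$\mathrm{Err}(T)=\sup\ \mathbb E\big[V^*-V^{\hat\pi_{\hat T}}\big],$$
where the supremum is over MDPs satisfying Assumption 3.1. The table $Q_0$ and the initial distributions are fixed arbitrarily for each pair $(\mathcal S,\mathcal A)$.

**Theorem 3.1.** For every schedule there is $c>0$ such that the following hold for all large $T$.

(a) If $\xi+\nu<1$, then
$$\mathrm{Err}(T)\ge c\,T^{-\min\{\xi,\ 1-\sigma,\ (1-\xi)/2\}}.$$
Moreover, there is an MDP on which, with probability at least $c$,
$$\min_{t\le T}\,\big(V^*-V^{\hat\pi_t}\big)\ge c\,T^{-\min\{\xi,\ (1-\xi)/2\}}.$$

(b) If $\xi+\nu=1$, then $\mathrm{Err}(T)\ge c\,T^{-1/4}$.

(c) If $\xi+\nu>1$, then $\mathrm{Err}(T)\ge c$.

Each bound is witnessed by MDPs with two states, two actions and transition probabilities in $[1/4,3/4]$.

**Theorem 3.2.** For every schedule with $\xi+\nu<1$ there is $C$ such that, for all $T\ge2$,
$$\mathrm{Err}(T)\le C\big(T^{-\xi}+T^{\sigma-1}+T^{\xi-\sigma}\big)\log^5T.$$

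The theorems are proved in Sections 5 and 6. They have two corollaries.

**Corollary 3.2.1.** Every schedule has $\mathrm{Err}(T)=\Omega(T^{-1/3})$. Every schedule with $(\xi,\nu,\sigma)=(1/3,1/2,2/3)$ has $\mathrm{Err}(T)=\tilde{\mathcal O}(T^{-1/3})$. Hence the best sample complexity over schedules is $\tilde\Theta(1/\delta^3)$.

**Corollary 3.2.2.** If $\xi+\nu<1$ and $\sigma\ge\min\{2\xi,(1+\xi)/2\}$, then
$$\mathrm{Err}(T)=\tilde\Theta\big(T^{-\min\{\xi,1-\sigma\}}\big).$$
For a given $\xi\in(0,1/2)$, the best exponent over $(\nu,\sigma)$ is $\min\{\xi,(1-\xi)/2\}$. For $\xi\ge1/2$, $\mathrm{Err}(T)$ does not tend to zero.

The bound of [12] tends to zero only if $\sigma>\xi+\nu$, which implies $\sigma>2\xi$. Corollary 3.2.2 therefore covers all such schedules. In particular, $T^{-1/6}$ is the true rate of their choice $(1/6,1/2,5/6)$.

The lower bound is a worst-case, large-$T$ statement. The hard MDP may depend on $T$, and the constant $c$ from the proof is very small. The theorem does not address leading constants tuned to $T$. For the tuned constant exploration rate in [12, Corollary 3.1.1], where $\sigma=3/4$, the term $T^{\sigma-1}$ in (2) below already forces $\Omega(1/\delta^4)$ samples.

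## 4. Need for Exploration: Two Examples

Both examples have $\mathcal S=\mathcal A=\{0,1\}$ and transition probabilities in $[1/4,3/4]$. They satisfy Assumption 3.1 with $m=1$, $\rho=1/2$ and $\mu=1/4$.

**(I) A slightly better action:** Let $z_0=(0,0)$ and $z_1=(0,1)$. For $|\Delta|\le1/4$, define $M_\Delta$ by
$$\mathcal R(s,a)=s,\qquad\mathcal P(1|z)=\tfrac12+\Delta\,\mathbb 1\{z=z_1\}.$$
With $q=\pi(1|0)$, the Bellman equations give
$$V^\pi(0)=\frac{\gamma}{1-\gamma}\cdot\frac{1/2+\Delta q}{1+\gamma\Delta q},\qquad V^\pi(1)=\frac{2+\gamma V^\pi(0)}{2-\gamma}.$$
Both increase in $\Delta q$, with derivative at least some $c_\gamma>0$. Thus, for $\Delta>0$,
$$V^*-V^\pi\ge c_\gamma\,\Delta\,\pi(0|0).\tag{1}$$

Take $\Delta=1/4$. Every iterate up to time $T$ has $\hat\pi_t(0|0)\ge\epsilon_T/2$. Also, the uniform policy $\hat\pi_0$ is returned with probability of order $T^{\sigma-1}$. So every schedule satisfies
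$$\mathrm{Err}(T)\ge c\,(T^{-\xi}+T^{\sigma-1}).\tag{2}$$
These observations also prove Theorem 3.1(a) when $\xi\le1/3$.

The intuition for $\xi>1/3$ is as follows. An underestimated action is played less, so its estimate is corrected more slowly. After a small correction involving the critic, the probability of playing $z_1$ in $M_0$ behaves like a martingale and can stay near zero. The algorithm then sees only about $T\epsilon_T$ samples of $z_1$. These cannot reveal an advantage of order $(T\epsilon_T)^{-1/2}$.

**(II) A stale critic:** Define $M'_\Delta$ by setting all transition probabilities to $1/2$ and
$$\mathcal R(0,0)=1-\Delta,\qquad\mathcal R(0,1)=\mathcal R(1,0)=1,\qquad\mathcal R(1,1)=0.$$
An early transition from $(0,1)$ to $(1,1)$ makes the optimal pair $(0,1)$ look bad. When $\xi+\nu\ge1$, forced exploration repairs this too slowly. Appendix B uses this example to prove Theorem 3.1(b) and (c).

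## 5. Proof of Theorem 3.1: Change-of-Measure Analysis

We begin with notation and two lemmas on the critic, which Section 6 also uses. The lemmas of this section are proved in Appendix A.

The constants $C$, $c$ and those in $\mathcal O(\cdot)$ depend only on $\gamma$, the constants of Assumption 3.1, and the schedule. The integer $t_0$ is chosen large in terms of the same quantities. Only $C_0$ and $c_0$ may also depend on $t_0$. The symbol $o(\cdot)$ is uniform over $t\ge t_0$ as $t_0\to\infty$.

We write $\|\cdot\|$ for the largest absolute entry and $\mathbb E_t$ for expectation given $Z_0,\dots,Z_t$. Policies are viewed as functions of $z$. Put
$$p_t=\hat\pi_t,\qquad\langle p,Q\rangle_s=\sum_ap(s,a)Q(s,a),\qquad\ell_t=\sqrt{\alpha_t}\log^2t.$$

The entries of $Q_t$ stay in $[0,Q_{\max}]$ and move by $\mathcal O(\alpha_t)$ per step. Expanding the actor update gives
$$\log\frac{\pi_{t+1}(z)}{\pi_t(z)}=\beta_t\big[Q_t(z)-\langle\pi_t,Q_t\rangle_s+\mathcal O(\alpha_t)\big],\tag{3}$$
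$$p_{t+1}(z)-p_t(z)=(1-\epsilon_{t-1})\beta_t\pi_t(z)\big[Q_t(z)-\langle\pi_t,Q_t\rangle_s+\mathcal O(\alpha_t)\big]+\mathcal O(\epsilon_t/t).\tag{4}$$
In particular, $|p_{t+1}(z)-p_t(z)|\le C\beta_tp_t(z)$.

We allow step $t$ to use a kernel $\mathcal P_t$ from a deterministic sequence. Each kernel must satisfy Assumption 3.1, and we require
$$j_t:=\|\mathcal P_{t+1}-\mathcal P_t\|\le\sqrt{\alpha_t}.$$
The kernel on pairs is $K_t(z,z')=\mathcal P_t(s'|z)p_t(z')$. Its stationary law is $w_t(z)=\mu_t(s)p_t(z)\ge c\epsilon_t$, where $\mu_t$ is the stationary law of the state. Define
$$W_t=\mathrm{diag}(w_t),\qquad H_t=W_t(I-\gamma K_t),\qquad b_t=\mathcal R+\gamma K_tQ_t-Q_t.$$
The matrix $I-\alpha_tH_t$ is nonnegative, with row sums $1-(1-\gamma)\alpha_tw_t(z)$.

The first lemma removes the Markovian dependence. Its remainder is proportional to the probability of the action.

**Lemma 5.1.** There is an adapted process $\tilde Q_t$ with $\|\tilde Q_t-Q_t\|\le C\alpha_t$ such that
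$$\tilde Q_{t+1}-\tilde Q_t=\alpha_t(W_tb_t+\zeta_{t+1}+r_t).$$
Here $\mathbb E_t\zeta_{t+1}=0$, $\|\zeta_{t+1}\|\le C$, and
$$\mathbb E_t\zeta_{t+1}(z)^2\le C\big(\mathbb 1\{Z_t=z\}+p_t(z)\big),\qquad|r_t(z)|\le C(\alpha_t+j_t)p_t(z).$$

Next, define a noise-free critic driven by the actual policies:
$$\bar Q_0=Q_0,\qquad\bar Q_{t+1}=\bar Q_t+\alpha_tW_t(\mathcal R+\gamma K_t\bar Q_t-\bar Q_t).$$
Its entries stay in $[0,Q_{\max}]$. The difference $\eta_t=\tilde Q_t-\bar Q_t$ is therefore bounded, and
$$\eta_{t+1}=(I-\alpha_tH_t)\eta_t+\alpha_t(\zeta_{t+1}+r'_t).\tag{5}$$
The remainder $r'_t=r_t+H_t(\tilde Q_t-Q_t)$ obeys the same bound as $r_t$.

**Lemma 5.2.** If $\xi+\nu<1$, then $\mathbb P(\|\eta_t\|>\ell_t)\le Ct^{-5}$.

### 5.1 A Lyapunov function for the neglected action

For the rest of this section, assume $\xi>1/3$ and $\xi+\nu<1$. Put $\kappa=(1-\xi)/2$, so that
$$\nu/2<\kappa<\xi<\nu<\sigma.$$
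Let $\mathbb P'$ be the law of the algorithm when step $t$ uses $M_{\Delta_t}$. We require
$$\Delta_t=0\ \ (t<t_0),\qquad|\Delta_t|\le2t^{-\kappa},\quad|\Delta_{t+1}-\Delta_t|\le\alpha_t\ \ (t_0\le t\le T),\tag{6}$$
and keep $\Delta_t$ constant after $T$. Since $\kappa>\nu/2$, the condition $j_t\le\sqrt{\alpha_t}$ holds, including at $t=t_0-1$.

In $M_0$, every policy has the $Q$-function $Q^\circ(s,a)=s+\gamma Q_{\max}/2$. Put $e_t=\tilde Q_t-Q^\circ$.

**Lemma 5.3.** For $t_0\le t\le T$, we have $\mathbb P'(\|e_t\|>2\ell_t)\le Ct^{-5}$.

Define
$$x_t=\log\frac{\pi_t(z_1)}{\pi_t(z_0)},\qquad q_t=p_t(z_1),\qquad D_t=Q_t(z_1)-Q_t(z_0).$$
Then $x_{t+1}=x_t+\beta_tD_{t+1}$. The function
$$\Phi_t(x)=\tfrac12\epsilon_{t-1}x+(1-\epsilon_{t-1})\log(1+e^x)$$
satisfies $\Phi_t'(x_t)=q_t$. We correct it with the critic by setting
$$X_t=\Phi_t(x_t)+\frac{2\beta_t}{\alpha_t}\Big(e_t(z_1)-\frac{q_t}{1-q_t}\,e_t(z_0)\Big).$$

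Let $v_t=t^{-\chi}$, where $\chi=\sigma-\kappa$ if $\sigma<1-\kappa$, and $\chi=\xi/2$ otherwise. In both cases $0<\chi<\xi$ and $\chi\le\sigma-\kappa$. Since $\epsilon_t\asymp t^{2\kappa-1}$, comparing exponents gives, for $t_0\le t\le T$,
$$\frac{\beta_t\ell_t}{\alpha_t}+\beta_t+\epsilon_t\log t=o(v_t),\qquad\frac{\beta_t^2\epsilon_t}{v_t}+\beta_t|\Delta_t|\epsilon_t\le\frac{Cv_t}{t},\qquad|\Delta_t|\ell_t+\frac{\beta_t\ell_t^2}{\alpha_t}\le C\alpha_t.\tag{7}$$

The Lyapunov function is a smoothed positive part of $X_t$:
$$U_t=v_tF(X_t/v_t),\qquad F(y)=\begin{cases}0,&y\le-2,\\(y+2)^2/2,&-2\le y\le-1,\\y+3/2,&y\ge-1.\end{cases}$$
It satisfies $X_t^+\le U_t\le X_t^++3v_t/2$.

Finally, define a stopping time $\tau$. If $x_{t_0}>0$, set $\tau=t_0$. Otherwise let $\tau$ be the first $t\ge t_0$ with $x_t>9$ or $\|e_t\|>2\ell_t$. Write $I_t=\mathbb 1\{t<\tau\}$.

**Proposition 5.1.** For $t_0\le t<T$,
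$$\mathbb E'[I_t(U_{t+1}-U_t)]\le\beta_t(\gamma\Delta_t+C\alpha_t)\,\mathbb E'[I_tq_t]+Cv_t/t.$$

### 5.2 Proof of Proposition 5.1

Work on $\{t<\tau\}$. There $1-q_t\ge c$, and $\|b_t\|$, $\|e_{t+1}\|$ and $|D_{t+1}|$ are all $\mathcal O(\ell_t)$. We split $X_{t+1}-X_t$ into three contributions.

*The function $\Phi$.* We have $0\le\Phi_t''\le\Phi_t'$ and $|\Phi_{t+1}(x)-\Phi_t(x)|\le C\epsilon_t(1+|x|)/t$. Hence
$$\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)=\beta_tq_t\big(D_t+\mathcal O(\alpha_t)\big)+\mathcal O\big(\epsilon_t(1+|x_t|)/t\big).$$

*The increment of $e_t$.* Since $\mu_t(0)=1/2+\mathcal O(|\Delta_t|)$, (7) gives
$$2w_t(z_i)b_t(z_i)=p_t(z_i)\big(b_t(z_i)+\mathcal O(\alpha_t)\big),\qquad i=0,1.$$
Also, $\langle p_t,Q_t\rangle_1-\langle p_t,Q_t\rangle_0=1+\mathcal O(\ell_t)$, so
$$b_t(z_1)-b_t(z_0)=-D_t+\gamma\Delta_t\big(1+\mathcal O(\ell_t)\big)=-D_t+\gamma\Delta_t+\mathcal O(\alpha_t).$$
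By Lemma 5.1, the increment of $e_t$ contributes
$$\beta_tq_t\big(-D_t+\gamma\Delta_t+\mathcal O(\alpha_t)\big)+\beta_t\hat\zeta_{t+1},\qquad\hat\zeta_{t+1}:=2\zeta_{t+1}(z_1)-\frac{2q_t}{1-q_t}\zeta_{t+1}(z_0).$$
The variable $\hat\zeta_{t+1}$ is bounded and conditionally centered. Its conditional variance is at most $C(\mathbb 1\{Z_t=z_1\}+q_t)$.

*The coefficients of $e_t$.* By (4), $|q_{t+1}-q_t|\le C(\beta_tq_t\ell_t+1/t)$. By (7), changing the coefficients therefore contributes
$$\mathcal O\Big(\frac{\beta_t\ell_t}{\alpha_t}\Big(\beta_tq_t\ell_t+\frac1t\Big)\Big)=\mathcal O(\alpha_t\beta_tq_t+v_t/t).$$

When the three contributions are added, the terms containing $D_t$ cancel:
$$X_{t+1}-X_t=\beta_tq_t\big(\gamma\Delta_t+\mathcal O(\alpha_t)\big)+\beta_t\hat\zeta_{t+1}+\mathcal O\Big(\frac{v_t+\epsilon_t|x_t|}{t}\Big).\tag{8}$$

We now pass from $X_t$ to $U_t$. Since $|x_t|\le Ct\beta_t$, (7) and (8) give $|X_{t+1}-X_t|\le v_t/2$. If $X_t<-3v_t$, then $U_t=U_{t+1}=0$.

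By (7), we also have $|X_t-\Phi_t(x_t)|\le v_t/4$. This has two consequences.

1. If $X_t\le-v_t/2$, then $\epsilon_{t-1}x_t/2\le-v_t/4$. Hence $x_t\le-\log t$ and $q_t\le\epsilon_t$.
2. If $X_t\ge-3v_t$, then $\epsilon_t|x_t|\le Cv_t$. For $x_t\ge-\log t$ this follows from (7). Otherwise it follows from $-4v_t\le\Phi_t(x_t)\le\epsilon_{t-1}x_t/2+1/t$.

The map $v\mapsto vF(X/v)$ is nondecreasing, because $F(y)\ge yF'(y)$. Moreover, $F'$ is 1-Lipschitz and equals 1 on $[-1,\infty)$. Thus
$$U_{t+1}-U_t\le F'(X_t/v_t)(X_{t+1}-X_t)+\frac{(X_{t+1}-X_t)^2}{2v_t}\,\mathbb 1\{-3v_t\le X_t\le-v_t/2\}.$$

Take conditional expectations and apply (8) with the two consequences. If $F'(X_t/v_t)<1$, then $q_t\le\epsilon_t$. So replacing $F'$ by 1 in the term $\gamma\beta_tq_t\Delta_t$ costs at most $\beta_t|\Delta_t|\epsilon_t$. With (7), we obtain
$$\mathbb E'_t[U_{t+1}-U_t]\le\beta_tq_t(\gamma\Delta_t+C\alpha_t)+\frac{Cv_t}{t}+\frac{C\beta_t^2}{v_t}\,\mathbb 1\{Z_t=z_1,\ q_t\le\epsilon_t\}.$$
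Since $q_{t-1}\le2q_t$, the last event has probability at most $2\epsilon_t$. Multiplying by $I_t$, taking expectations and using (7) proves the proposition. ∎

### 5.3 Proof of Theorem 3.1(a)

Let $\Delta=c_1T^{-\kappa}$ for a small constant $c_1\in(0,1]$, and let $\mathbb P$ be the law of the algorithm on $M_\Delta$. For $t_0\le t\le T$, choose the alternative environment as follows.

- **Case A: $\sigma<1-\kappa$.** Fix $\kappa'\in(\kappa,\min\{\nu,1-\sigma\})$. Put $u_t=t^{-\kappa'}+T^{-\kappa}$ and $\Delta_t=-u_t$.
- **Case B: $\sigma\ge1-\kappa$.** Put $\Delta_t=\Delta$.

Both choices satisfy (6). We show that $\{\tau>T\}$ has probability at least $1/4$ under $\mathbb P'$, and then transfer this to $\mathbb P$.

**Step 1: the probability under $\mathbb P'$.** Before $t_0$ the environment is $M_0$, in which the actions are interchangeable. After exchanging their names if necessary, we have $\mathbb P'(x_{t_0}\le0)\ge1/2$. This exchange is allowed because no constant depends on $Q_0$.

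In Case A, $\gamma\Delta_t+C\alpha_t\le-\gamma u_t/2$, since $\kappa'<\nu$. In Case B, $\nu+\sigma>1$, so
$$\sum_{t=t_0}^T\beta_t(\gamma\Delta+C\alpha_t)\le Cc_1+o(1).$$
On $\{\tau>t_0\}$ we have $U_{t_0}\le\log2+o(1)\le1$. Summing Proposition 5.1 therefore gives, in both cases,
$$\mathbb E'[I_{t_0}U_{\tau\wedge T}]\le3/2.$$

Suppose $t_0<\tau\le T$ and $x_\tau>9$. Then $x_\tau\le10$, so the correction in $X_\tau$ is $\mathcal O(\beta_\tau/\alpha_\tau)=o(1)$ and $U_\tau\ge8$. This event thus has probability at most $3/16$. By Lemma 5.3, the probability that $\|e_t\|>2\ell_t$ for some $t\in[t_0,T]$ is at most $1/16$. Hence
$$\mathbb P'(\tau>T)\ge1/4.\tag{9}$$

**Step 2: the relative entropy.** Regard $\tau$, as defined for $\mathbb P'$, as a fixed stopping time on the space of trajectories. Let $\mathrm{KL}$ be the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ for the trajectory stopped at $\tau\wedge T$. The two laws differ only in transitions out of $z_1$, so the chain rule gives
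$$\mathrm{KL}\le C\sum_{t<T}(\Delta_t-\Delta)^2\,\mathbb P'(t<\tau,\ Z_t=z_1).$$

In Case B this is at most $Ct_0$. In Case A, $\mathbb P'(t+1<\tau,\ Z_{t+1}=z_1)\le\mathbb E'[I_tq_t]$, so
$$\mathrm{KL}\le C_0+C\sum_{t=t_0}^{T-1}u_t^2\,\mathbb E'[I_tq_t].$$

To bound this sum, multiply Proposition 5.1 by $k_t=u_t/\beta_t$ and sum by parts. We have $U_t\ge0$, $I_t\le I_{t-1}$ and $|k_t-k_{t-1}|\le Ck_t/t$. On $\{t<\tau\}$, the bound $x_t\le9$ gives $\Phi_t(x_t)\le Cq_t$, and hence $U_t\le C(q_t+v_t)$. Therefore
$$\frac\gamma2\sum_{t=t_0}^{T-1}u_t^2\,\mathbb E'[I_tq_t]\le C_0+C\sum_{t=t_0}^{T-1}\frac{k_t}{t}\,\mathbb E'[I_tq_t]+C\sum_{t=t_0}^{T-1}\frac{k_tv_t}{t}.$$
Since $\kappa'<1-\sigma$, we have $k_t/t=o(u_t^2)$. The first sum on the right is thus absorbed by the left side. The second is at most
$$C\sum_{t=1}^T(t^{-\kappa'}+T^{-\kappa})\,t^{\kappa-1}\le C.$$
So $\mathrm{KL}\le C_0$ in both cases, uniformly in $T$.

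**Step 3: the change of measure.** For any event $B$ determined by the stopped trajectory, the data processing inequality gives $\mathrm{KL}\ge\mathbb P'(B)\log(1/\mathbb P(B))-\log2$; see [8]. With (9),
$$\mathbb P(\tau>T)\ge\exp\big(-4(C_0+\log2)\big).$$
On this event, $x_t\le9$ for $t_0\le t\le T$. Before $t_0$, we have $x_t\le Ct_0$ deterministically. Hence $\hat\pi_t(0|0)\ge c_0$ for all $t\le T$. By (1), every iterate has error at least a constant times $T^{-\kappa}$. Together with (2), this proves part (a). ∎

## 6. Proof of Theorem 3.2: Two-Time-Scale Analysis

The kernel is now fixed, so $j_t=0$. The claim is trivial for $\xi=0$, so assume $\xi>0$. Then $\pi_t\le2p_t$ for $t\ge t_0$.

We split the critic's error into a lag $y_t$ and the noise $\eta_t$:
$$Q_t-Q^{p_t}=y_t+\eta_t+\mathcal O(\alpha_t),\qquad y_t=\bar Q_t-Q^{p_t}.$$
We also use the performance difference identity [11]. For any two policies, as vectors indexed by states,
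$$V^{p'}(\cdot)-V^p(\cdot)=(I-\gamma P^{p'})^{-1}\big(\langle p'-p,Q^p\rangle_s\big)_s.\tag{10}$$

Fix a deterministic optimal policy $\pi^*$, and let $z_s^*$ be the pair that it selects at $s$. Define
$$g_t=\sum_s\big(V^*(s)-V^{p_t}(s)\big),\qquad\omega^\top=\mathbf 1^\top(I-\gamma P^{\pi^*})^{-1},\qquad\varphi_t(z)=\omega(s)\big(\mathbb 1\{z=z_s^*\}-p_t(z)\big).$$
By (10), $g_t=\varphi_t^\top Q^{p_t}$.

All sums over $t$ in this section run from $t_0$ to $T$. Put
$$\Sigma=\sum_t\beta_t\,\mathbb E(g_t+\|y_t\|),\qquad\Lambda=\sum_t\Big(\beta_t\epsilon_t+\frac{\beta_t^2\log^4t}{\epsilon_t}\Big),\qquad\lambda_t=\frac{\beta_t}{\alpha_t\epsilon_t}.$$

**Proposition 6.1.** Each of the quantities
$$\sum_t\beta_t\,\mathbb E\|y_t\|\qquad\text{and}\qquad\Big|\sum_t\beta_t\,\mathbb E[\varphi_t^\top\eta_t]\Big|$$
is at most $C_0+C\Lambda+o(1)\Sigma$.

### 6.1 Proof of Proposition 6.1

**The lag.** The values $V^{p_t}$ are nearly increasing, which limits the total movement of the critic's target. To make this precise, put
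$$J_t=\|Q^{p_{t+1}}-Q^{p_t}\|,\qquad\iota_t=\beta_t(\alpha_t+\|\eta_t\|^2)+\epsilon_t/t.$$
The lag satisfies $y_{t+1}=(I-\alpha_tH_t)y_t-(Q^{p_{t+1}}-Q^{p_t})$. Hence
$$\|y_{t+1}\|\le(1-c\alpha_t\epsilon_t)\|y_t\|+J_t.\tag{11}$$

Jensen's inequality gives, entrywise,
$$\big((I-\alpha_tH_t)y_t\big)^2\le(1-\alpha_tw_t)y_t^2+\gamma\alpha_tw_tK_t(y_t^2).$$
Sum over $z$, using $w_t^\top K_t=w_t^\top$. Since $y_t$ and $J_t$ are bounded,
$$\|y_{t+1}\|_2^2\le\|y_t\|_2^2-(1-\gamma)\alpha_t\,y_t^\top W_ty_t+CJ_t.\tag{12}$$

By (4),
$$\langle p_{t+1}-p_t,Q^{p_t}\rangle_s=(1-\epsilon_{t-1})\beta_t\,\mathrm{Cov}_{\pi_t(\cdot|s)}(Q_t,Q^{p_t})+\mathcal O(\iota_t).$$
The covariance is at least $-\frac14\langle\pi_t,(Q_t-Q^{p_t})^2\rangle_s$. By (10), no coordinate of $V^{p_t}$ therefore decreases by more than $C(\beta_ty_t^\top W_ty_t+\iota_t)$ in one step. It follows that
$$J_t\le\sum_s|V^{p_{t+1}}(s)-V^{p_t}(s)|\le g_t-g_{t+1}+C(\beta_t\,y_t^\top W_ty_t+\iota_t).$$

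Now substitute (12), and recall that $\beta_t/\alpha_t$ decreases to zero. For a suitable constant $L$, we get
$$J_t\le2(\mathcal L_t-\mathcal L_{t+1})+C\iota_t,\qquad\mathcal L_t:=g_t+L\frac{\beta_t}{\alpha_t}\|y_t\|_2^2.$$
With $Y_t=\|y_t\|+2\mathcal L_t$, (11) becomes
$$c\alpha_t\epsilon_t\|y_t\|\le Y_t-Y_{t+1}+C\iota_t,\qquad0\le Y_t\le C(g_t+\|y_t\|).$$

Multiply by $\lambda_t$ and sum by parts. Since $\xi+\nu<1$, we have $|\lambda_t-\lambda_{t-1}|\le C\lambda_t/t=o(\beta_t)$. By Lemma 5.2,
$$\lambda_t\,\mathbb E\iota_t\le C\frac{\beta_t^2\log^4t}{\epsilon_t}+\frac{\beta_t}{\alpha_tt},$$
and the last term is summable. This proves the first bound.

**The noise.** If $\sigma\le\xi+\nu/2$, then $\mathbb E\|\eta_t\|\le C\ell_t\le C\beta_t\log^2t/\epsilon_t$, which suffices. So assume $\sigma>\xi+\nu/2$. Then $\lambda_t\ell_t$ tends to zero at a polynomial rate.

Let $G_t^\top=\varphi_t^\top H_t^{-1}$. We have $(I-\gamma K_t)^{-1}=I+\gamma(I-\gamma K_t)^{-1}K_t$, and column $z$ of $K_t$ contains the factor $p_t(z)$. Therefore
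$$G_t(z)=\frac1{\mu_t(s)}\Big[\frac{\omega(s)\mathbb 1\{z=z_s^*\}}{p_t(z)}-\omega(s)+\gamma\varphi_t^\top(I-\gamma K_t)^{-1}\mathcal P(s|\cdot)\Big].$$
In particular, $|G_t(z)|\le C/p_t(z)$. Since $\mu_t$ is Lipschitz in $p_t$ (see the proof of Lemma 5.1),
$$\|G_{t+1}-G_t\|\le\frac C{\epsilon_t}\Big(\|p_{t+1}-p_t\|+\max_s\Big|\frac{p_{t+1}(z_s^*)}{p_t(z_s^*)}-1\Big|\Big).$$

The advantage $\mathrm{Adv}_t(z)=Q^{p_t}(z)-V^{p_t}(s)$ is at most $g_t$ and has mean zero under $p_t(\cdot|s)$. Hence $\langle p_t,|\mathrm{Adv}_t|\rangle_s\le2g_t$. Optimality of $z_s^*$ gives $|\mathrm{Adv}_t(z_s^*)|\le g_t$. The bracket in (4) equals $\mathrm{Adv}_t(z)+\mathcal O(\|y_t\|+\|\eta_t\|+\epsilon_t)$. Combining these facts,
$$\Big\|\frac{\beta_{t+1}}{\alpha_{t+1}}G_{t+1}-\frac{\beta_t}{\alpha_t}G_t\Big\|\le C\lambda_t\Big[\beta_t\big(g_t+\|y_t\|+\|\eta_t\|+\epsilon_t\big)+\frac1t\Big].\tag{13}$$

By (5) and the bound $|G_t^\top r'_t|\le C\alpha_t$,
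$$\beta_t\,\mathbb E[\varphi_t^\top\eta_t]=\frac{\beta_t}{\alpha_t}\,\mathbb E[G_t^\top(\eta_t-\eta_{t+1})]+\mathcal O(\alpha_t\beta_t).$$
Sum by parts and apply (13). By Lemma 5.2 and $\lambda_t\le Ct$, replacing $\|\eta_t\|$ and $\|\eta_{t+1}\|$ by $C\ell_t$ costs a summable error. The boundary terms are at most $C_0$. Since $\alpha_t\le C\epsilon_t$,
$$\Big|\sum_t\beta_t\,\mathbb E[\varphi_t^\top\eta_t]\Big|\le C_0+C\sum_t\beta_t\epsilon_t+C\sum_t\lambda_t\ell_t\Big[\beta_t\,\mathbb E(g_t+\|y_t\|)+\beta_t\ell_t+\frac1t\Big].$$
Here $\lambda_t\ell_t=o(1)$, $\sum_t\lambda_t\ell_t/t\le C$, and $\lambda_t\beta_t\ell_t^2=\beta_t^2\log^4t/\epsilon_t$. This proves the second bound. ∎

### 6.2 Proof of Theorem 3.2

By (3),
$$\beta_t\varphi_t^\top Q_t=\sum_s\omega(s)\log\frac{\pi_{t+1}(z_s^*)}{\pi_t(z_s^*)}+\mathcal O(\beta_t\epsilon_t).$$
The logarithms telescope to at most $C_0$. Since $g_t=\varphi_t^\top(Q_t-y_t-\eta_t)+\mathcal O(\alpha_t)$, Proposition 6.1 gives
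$$\Sigma\le C_0+C\Lambda+o(1)\Sigma.$$
Fix $t_0$ so that the last coefficient is at most $1/2$. Then
$$\Sigma\le C_0\big(1+T^{1-\sigma-\xi}+T^{1-2\sigma+\xi}\big)\log^5T.$$
Adding the first $t_0$ terms and dividing by $\sum_{t=0}^T\beta_t\asymp T^{1-\sigma}$ proves the theorem. ∎

### 6.3 Proof of Corollaries 3.2.1 and 3.2.2

For every $\xi$, $\min\{\xi,(1-\xi)/2\}\le1/3$. At $(\xi,\nu,\sigma)=(1/3,1/2,2/3)$, all three terms in Theorem 3.2 equal $T^{-1/3}$. This proves Corollary 3.2.1.

If $\sigma\ge\min\{2\xi,(1+\xi)/2\}$, then $\sigma-\xi\ge\min\{\xi,1-\sigma\}$, so Theorem 3.2 matches (2). For $\xi\in(0,1/2)$, the choice $\nu=1/2$ and $\sigma=(1+\xi)/2$ attains the exponent $\min\{\xi,(1-\xi)/2\}$. By Theorem 3.1 and (2), no choice does better. Finally, $\xi\ge1/2$ forces $\xi+\nu>1$. ∎

## 7. Conclusion

Over the polynomial schedules of [12], the best worst-case sample complexity of two-time-scale natural AC is $\tilde\Theta(1/\delta^3)$. Exploration that decays more slowly than $t^{-1/3}$ costs too much reward. Exploration that decays faster lets the actor neglect a slightly better action.

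Our bounds leave open the exact exponent of individual schedules with $\xi+\nu=1$, and of those with $\xi+\nu<1$ and $\sigma<\min\{2\xi,(1+\xi)/2\}$. None of these can beat $T^{-1/3}$. Schedules tuned to the horizon are outside the scope of the lower bound.

# Appendices

Appendix A proves the lemmas on the critic. Appendix B treats schedules with $\xi+\nu\ge1$.

## A. Proofs of the Lemmas

*Proof of Lemma 5.1.* By Assumption 3.1, the matrix
$$\Xi_t=(I-K_t+\mathbf 1w_t^\top)^{-1}=I+\sum_{k\ge1}(K_t^k-\mathbf 1w_t^\top)$$
is bounded. We also have
$$(w_{t+1}-w_t)^\top=w_{t+1}^\top(K_{t+1}-K_t)\Xi_t.$$
So $w_t$, $\mu_t$ and $\Xi_t$ each change by at most $C\|K_{t+1}-K_t\|\le C(\beta_t+j_t)$ in one step.

Fix $z=(s,a)$ and put $f_t=\Xi_t\big(\mathcal P_t(s|\cdot)-\mu_t(s)\mathbf 1\big)$. This bounded function solves the Poisson equation
$$f_t-K_tf_t=\mathcal P_t(s|\cdot)-\mu_t(s)\mathbf 1.$$
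Define
$$h_t(z)=b_t(z)\big(\mathbb 1\{Z_t=z\}+p_t(z)f_t(Z_t)\big),\qquad\tilde Q_t=Q_t+\alpha_th_t.$$

In $h_{t+1}(z)$, replace $b_{t+1}$, $p_{t+1}$ and $f_{t+1}$ by their values at time $t$. The error is at most $C(\alpha_t+j_t)(\mathbb 1\{Z_{t+1}=z\}+p_t(z))$. The conditional probability of $Z_{t+1}=z$ is $\mathcal P_t(s|Z_t)p_t(z)$. Hence, up to $\mathcal O((\alpha_t+j_t)p_t(z))$,
$$\begin{aligned}\mathbb E_th_{t+1}(z)&=b_t(z)p_t(z)\big[\mathcal P_t(s|Z_t)+(K_tf_t)(Z_t)\big]\\&=h_t(z)-b_t(z)\mathbb 1\{Z_t=z\}+w_t(z)b_t(z).\end{aligned}$$

On the other hand, $\mathbb E_t[Q_{t+1}(z)-Q_t(z)]=\alpha_tb_t(z)\mathbb 1\{Z_t=z\}$. Since $\alpha_{t+1}/\alpha_t=1+\mathcal O(\alpha_t)$ and $\mathbb E_t|h_{t+1}(z)|\le Cp_t(z)$, the stated conditional mean follows.

Finally, $\zeta_{t+1}(z)$ is the centered version of $\big(Q_{t+1}(z)-Q_t(z)+\alpha_{t+1}h_{t+1}(z)\big)/\alpha_t$. This variable has absolute value at most $C(\mathbb 1\{Z_t=z\}+\mathbb 1\{Z_{t+1}=z\}+p_t(z))$, which gives both bounds on $\zeta_{t+1}$. □

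*Proof of Lemma 5.2.* It suffices to treat a large time $n$. For a large constant $L$, put
$$k=\lceil\log n\rceil,\qquad u=Lk\sqrt{\alpha_n},\qquad\psi(x)=(u^2+x^2)^k.$$
The function $\psi$ is convex, with
$$|\psi'|\le\frac{\psi}{L\sqrt{\alpha_n}},\qquad\psi''\le\frac{4\psi}{L^2\alpha_n}.$$

Let $n/2\le t<n$ and write $\psi_t(z)=\psi(\eta_t(z))$. The increments of $\eta$ are $\mathcal O(\alpha_n)$, so $\psi$ changes by at most a factor of 2 along each increment. By convexity, entrywise,
$$\psi'(\eta_t)(\gamma K_t\eta_t-\eta_t)\le\gamma K_t\psi_t+(1-\gamma)u^{2k}-\psi_t.$$
Apply Taylor's formula to (5), sum over $z$, and use $w_t^\top K_t=w_t^\top$. This gives
$$\mathbb E_t\sum_z(\psi_{t+1}-\psi_t)(z)\le-(1-\gamma)\alpha_t(w_t^\top\psi_t-u^{2k})+\frac{C\alpha_t}{L}\sum_z\psi_t(z)\big(p_t(z)+\mathbb 1\{Z_t=z\}\big).$$

Conditioning one step earlier, we have
$$\mathbb E[\psi_t(z)\mathbb 1\{Z_t=z\}]\le2\,\mathbb E[\psi_{t-1}(z)p_{t-1}(z)]\le C\,\mathbb E[\psi_t(z)p_t(z)].$$
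Also $p_t\le w_t/\mu$. For $L$ large enough, $\Psi_t=\mathbb E\sum_z\psi_t(z)$ therefore satisfies
$$\Psi_{t+1}\le(1-c\alpha_n\epsilon_n)\Psi_t+C\alpha_nu^{2k}.$$

Since $\eta_t$ is bounded, $\Psi_{\lceil n/2\rceil}\le C^k$. Since $u^{2k}\ge\exp(-C\log^2n)$, we obtain
$$\Psi_n\le C^k\exp(-cn^{1-\nu-\xi})+Cu^{2k}/\epsilon_n\le Cn\,u^{2k}.$$
Markov's inequality now gives $\mathbb P(\|\eta_n\|>\ell_n)\le Cn(Lk/\log^2n)^{2k}\le Cn^{-5}$. □

*Proof of Lemma 5.3.* Let $\mathbf 1_{z_1}$ be the indicator vector of $z_1$. Since $\mathcal R+\gamma K_tQ^\circ-Q^\circ=\gamma\Delta_t\mathbf 1_{z_1}$,
$$\bar Q_{t+1}-Q^\circ=(I-\alpha_tH_t)(\bar Q_t-Q^\circ)+\gamma\alpha_t\Delta_tW_t\mathbf 1_{z_1}.$$
Fix $n\in[t_0,T]$ and put $B=Q_{\max}\max_{n/2\le t\le n}|\Delta_t|\le C\sqrt{\alpha_n}$. By the row sums of $I-\alpha_tH_t$, the quantity $(\|\bar Q_t-Q^\circ\|-B)^+$ contracts by a factor $1-c\alpha_n\epsilon_n$ at each step in $[n/2,n)$. Hence $\|\bar Q_n-Q^\circ\|\le C\sqrt{\alpha_n}\le\ell_n$. Since $e_n=\eta_n+\bar Q_n-Q^\circ$, Lemma 5.2 completes the proof. □

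## B. Proof of Theorem 3.1(b) and (c)

Put $\theta=1/4$ if $\xi+\nu=1$, and $\theta=0$ if $\xi+\nu>1$. We must show that $\mathrm{Err}(T)\ge c_0T^{-\theta}$. By (2), we may assume $\theta<\xi$ and $\theta<1-\sigma$. Note that $1/2<\nu<\sigma$.

Use $M'_\Delta$ with $\Delta=c_1T^{-\theta}$ for a small constant $c_1$. Here $V^*=Q_{\max}$, and the loss at time 1 alone gives $V^*-V^\pi\ge\gamma\Delta\pi(0|0)/2$.

The deficit $d_t=Q_{\max}-Q_t\ge0$ satisfies
$$d_{t+1}(Z_t)=(1-\alpha_t)d_t(Z_t)+\alpha_t\big(1-\mathcal R(Z_t)+\gamma d_t(Z_{t+1})\big).$$
Put $f_t(s)=(d_t(s,0)-\Delta Q_{\max})^+$ and $\bar f_t=f_t(0)+f_t(1)$. Whenever $A_t=A_{t+1}=0$,
$$f_{t+1}(S_t)\le(1-\alpha_t)f_t(S_t)+\gamma\alpha_tf_t(S_{t+1}).\tag{14}$$

**An initial path.** Condition on the following event: $Z_1=(1,1)$, $Z_2=(0,1)$, $Z_3=(1,1)$, and $Z_4,\dots,Z_{t_0}$ alternate between $(0,0)$ and $(1,0)$. This event has probability at least $(\epsilon_{t_0}/4)^{t_0}$.

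On it, $d_t(s,1)\ge\min\{\gamma\alpha_1\alpha_2,\alpha_3\}$ for both $s$ and $4\le t\le t_0$. By (14), $\max_sf_t(s)$ contracts by a factor $1-(1-\gamma)\alpha_{t+1}$ over each two steps of the alternation. Hence $\sum_{t<t_0}\beta_t\bar f_t\le C$.

Let $x_t(s)=\log(\pi_t(1|s)/\pi_t(0|s))$. Let $\tau$ now be the first $t\ge t_0$ with $\max_sx_t(s)>-2\log t$. For $t_0\le t<\tau$, we have $p_t(s,1)\le\epsilon_{t-1}/2+t^{-2}$.

**Action 1 stays underestimated.** We have
$$d_{t+1}(s,1)\ge\big(1-\alpha_t\mathbb 1\{Z_t=(s,1)\}\big)d_t(s,1).$$
For $n\le\tau$, the compensator of $\sum_{t_0<t<n}\alpha_t\mathbb 1\{Z_t=(s,1)\}$ is at most
$$\sum_{t_0<t<n}\alpha_t\epsilon_{t-2}/4+o(1)\le\theta\log n+o(1),$$
where we used $\alpha,\epsilon\le1$. The martingale part has total variance at most $\sum_{t\ge t_0}\alpha_t^2=o(1)$. Apply Kolmogorov's maximal inequality and $\log(1-\alpha_t)\ge-\alpha_t-\alpha_t^2$. With conditional probability at least $3/4$,
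$$d_n(s,1)\ge c\,n^{-\theta}\qquad\text{for both }s\text{ and all }4\le n\le\tau.\tag{15}$$

**Action 0 stays accurately estimated.** With $L=2Q_{\max}$, (14) implies, for all values of the actions,
$$\bar f_{t+1}-\bar f_t\le\alpha_t\big[\gamma f_t(S_{t+1})-f_t(S_t)+LA_t+LA_{t+1}\big].$$
Put $\tilde f_t=\bar f_t-\alpha_tf_t(S_t)+L\alpha_tA_t\ge0$. Then
$$\tilde f_{t+1}-\tilde f_t\le-(1-\gamma)\alpha_tf_t(S_{t+1})+2L\alpha_tA_{t+1}+C\alpha_t^2.$$
For $t_0\le t<\tau$, the conditional mean of the right side is at most $\alpha_t(-c\bar f_t+C\epsilon_t)$. Multiply by the decreasing weights $t^{\theta-1}/\alpha_t$ and sum:
$$\mathbb E_{t_0}\sum_{t_0\le t<\tau}t^{\theta-1}\bar f_t\le C\big(t_0^{\theta+\nu-1}+t_0^{\theta-\xi}\big)=o(1).$$
By Markov's inequality, the sum is $o(1)$ with conditional probability at least $3/4$.

**Conclusion of the proof.** With conditional probability at least $1/2$, this bound and (15) both hold. We have
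$$x_n(s)=\sum_{t<n}\beta_t\big(d_{t+1}(s,0)-d_{t+1}(s,1)\big).$$
Also $d_{t+1}(s,0)\le\bar f_t+\Delta Q_{\max}+C\alpha_t$ and $\sum_t\alpha_t\beta_t<\infty$. For $1\le t\le n$, we have $\beta_t\le Ct^{\theta-1}n^{1-\sigma-\theta}$. Hence, for $t_0\le n\le\tau\wedge T$,
$$x_n(s)\le C+\big(o(1)+Cc_1-c\big)\,n^{1-\sigma-\theta}.$$
For small $c_1$ and large $t_0$, the right side is below $-2\log n$. Thus $\tau>T$.

It follows that $\hat\pi_t(0|0)\ge c_0$ for all $t\le T$, with probability at least $\frac12(\epsilon_{t_0}/4)^{t_0}$. This probability does not depend on $T$, so $\mathrm{Err}(T)\ge c_0T^{-\theta}$. ∎
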